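# A Sharp Reach Threshold for Learning Neural Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often modeled as lying on a low-dimensional manifold of large reach. For connected manifolds in $[0,1]^D$, Kiani, Wang and Weber showed that ReLU networks can be hard to learn when the reach has order $D^a$ with $a<1/2$, and are easy to learn when it is $\omega(\sqrt D)$. They left reach $\Theta(\sqrt D)$ open. We resolve this case by treating the topology of the manifold separately from the geometry of its embedding. At reach $c\sqrt D$ there is a sharp transition at an explicit constant $c_*\approx0.2933$. Below it, learning one hidden layer on a solid torus can require $2^{\Omega(D)}$ statistical queries. Above it, learning takes polynomial time on every connected manifold. For disconnected manifolds we find a second transition, at $1/\sqrt8$.

## 1 Introduction

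The manifold hypothesis is a standard explanation for the success of neural networks on high-dimensional data. For questions of representation it is well supported: the network size needed to approximate a smooth function depends mainly on the intrinsic dimension $d$, and only mildly on the ambient dimension $D$ (Chen et al., 2019).

A small network can nevertheless be hard to find. Kiani et al. (2024) ask how regular a manifold must be before networks on it can be learned efficiently. They consider compact connected manifolds of fixed dimension in $[0,1]^D$ and measure regularity by the reach. They prove hardness for reach of order $D^a$ with $a<1/2$, and learnability for reach $\omega(\sqrt D)$. They pose the case $\Theta(\sqrt D)$ as an open question. This is the natural scale of the problem. The cube has diameter $\sqrt D$, and repeating every feature equally often, as when an image is enlarged, leaves the ratio of the reach to $\sqrt D$ unchanged.

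In this paper, we answer the question. To bound network size, Yao et al. (2024) describe a manifold as a homeomorphic image of a *topological representative* built from balls and solid tori. They then account separately for the representative and for the homeomorphism. Our results on the cost of learning separate in a similar way. First we fix the representative to be one solid torus, and determine how much hardness its embedding can carry. Then we make the geometry of each piece trivial, and let the number of pieces grow. The two sources of hardness disappear at different values of the reach. Theorem 2 gives the precise statement.

**Main Theorem.** *(Informal) Fix $d$, and consider $d$-manifolds in $[0,1]^D$ with reach at least $c\sqrt D$ and $\beta_0$ components. Let $u$ and $v$ be the smallest positive solutions of $u\tanh u=1$ and $v\tan v=-1$, and put*
$$c_*=\frac{uv}{\sqrt{u^4+6u^2v^2+v^4}}\approx 0.2933 .$$
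*For $c<c_*$, learning ReLU networks can be exponentially hard, even with $\beta_0=1$. For $c_*<c<1/\sqrt8$, its worst-case cost is polynomially related to $\beta_0$. For $c>1/\sqrt8$, it always takes polynomial time.*

Both outcomes therefore occur within the regime $\Theta(\sqrt D)$, and for connected manifolds the boundary between them is $c_*$. The lower bound also improves the earlier one in two respects at once: the reach is larger, and the exponent is linear in $D$.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 develops the results step by step. Complete proofs are in the Appendix.

## 2 Related Works

**Hardness of learning on manifolds.** The closest work is Kiani et al. (2024). For reach $D^a$, they use a Gray code to lead a curve through about $2^{D^{1-2a}}$ orthants, and they transfer Boolean hardness to this curve. That count is constant at $a=1/2$. We keep their device of reading a Boolean input from coordinates that rarely change, but we need a different curve. The Boolean ingredients are known. They are the statistical query bound for parities (Blum et al., 1994; Kearns, 1998) and the reduction from local pseudorandom generators of Daniely & Vardi (2021).

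**Manifold complexity and reach.** Niyogi et al. (2008) bound the number of samples needed to recover homology in terms of reach and volume. Yao et al. (2024) build on this to bound network size by reach and Betti numbers, without considering the cost of finding the network. When no volume bound is assumed, covering the ambient ball gives one that is exponential in $D$ (Aamari & Knop, 2020). Above $c_*$, our covering bound does not depend on $D$.

Our proofs also draw on work outside learning theory. The constant $1/\sqrt8$ is the classical threshold for binary codes (Varshamov, 1957; Plotkin, 1960), and $c_*$ can be viewed as its analogue for connected sets. Controlling the reach of a curve through curvature and self-distance is standard for thick knots (Litherland et al., 1999). Inequalities of the type of Lemma 1 were proved for double-well potentials by Chermisi et al. (2011) and Cicalese et al. (2011). We need the exact constant and the extremal function for the potential $1-x^2$ on $[-1,1]$, and we derive both.

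## 3 Preliminaries

**Manifolds and topology.** Manifolds are smooth, compact and embedded, and they may have boundary. We write $\beta_0$ for the number of components and $B^d$ for the closed Euclidean unit ball. Our hard examples are solid tori $S^1\times B^{d-1}$ and disjoint unions of balls. Both belong to the thickened 1-manifold family of Yao et al. (2024). For $d=1$, a solid torus is a closed curve.

**Reach and normalization.** The *reach* of a closed set is the supremum of those $r$ for which every point at distance less than $r$ from the set has a unique nearest point in it. In geometric arguments we map $[0,1]^D$ to $[-1,1]^D$ by $x\mapsto 2x-\mathbf 1$, and we use
$$\langle y,z\rangle=\frac1D\sum_{i=1}^Dy_iz_i,\qquad \|y\|^2=\langle y,y\rangle .$$
Euclidean reach $c\sqrt D$ in $[0,1]^D$ then becomes *normalized reach* $\tau=2c$. Lipschitz constants also refer to this metric. With $u,v$ as above, set
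$$\theta=\Big(\frac{v^2-u^2}{2uv}\Big)^2\approx0.9062,\qquad \tau_*=\frac1{\sqrt{2+\theta}}=2c_* .$$

**Problem setup.** A learner sees independent examples $(x,f(x))$, where $x$ has distribution $\mu$ on a manifold $\mathcal M$. It outputs any function $F$, whose risk is $R(F)=\mathbb E_\mu(F-f)^2$.

Our upper bounds hold for all $\Lambda$-Lipschitz targets. ReLU networks of constant depth, polynomial width and polynomially bounded weights have $\Lambda=\mathrm{poly}(D)$. Our lower bounds hold for the class $\mathcal F_D$ of ReLU networks with one hidden layer, at most $D$ neurons, and parameters bounded by $D$ in absolute value.

**Definition 1 (Statistical Query Hardness).** A statistical query (SQ) of tolerance $\zeta$ specifies a function $g(x,y)\in[-1,1]$, and receives $\mathbb E_\mu g(x,f(x))$ up to an adversarial error of at most $\zeta$. We call $\mu$ *$H$-hard* if the following holds. Every SQ algorithm of tolerance $H^{-1/3}$ that achieves risk at most $1/8$ with probability at least $2/3$, for each $f\in\mathcal F_D$, needs at least $H^{1/3}/16$ queries. The algorithm is allowed to know $\mu$.

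## 4 Main Results

We proceed in two steps. The first concerns a single component, where all the difficulty comes from the embedding. The second adds the contribution of topology.

### 4.1 Complexity Arising from Geometry

A long curve of large reach faces two competing demands. Its distant parts must stay far apart, which pushes its coordinates towards $\pm1$. It must also move without turning sharply, which keeps its coordinates away from $\pm1$. The following lemma measures the second effect exactly.

**Lemma 1 (Sharp Interpolation).** *Let $x\in H^2(0,T)$ satisfy $|x|\le1$ and $x'(0)=x'(T)=0$. Then*
$$\int_0^T\big(1-x^2+\theta\,x''^2-2\theta\,x'^2\big)\,dt\ \ge\ 0 .$$

Along a long shortest path $y$ in a manifold of normalized reach $\tau$, the first demand makes the average of $\|y\|^2$ at least about $2\tau^2$. By Lemma 1, the second makes it at most about $1-\theta\tau^2$. These are incompatible when $\tau>\tau_*$.

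**Proposition 1 (Covering a Component).** *Let $\mathcal M\subset[-1,1]^D$ be a connected $d$-manifold of normalized reach at least $\tau>\tau_*$, and put $\Delta=\tau_*^{-2}-\tau^{-2}$. Its intrinsic diameter is at most $100\tau/\Delta$. For $0<r\le\tau/8$, it can be covered by at most $9^{800d/\Delta}(\tau/r)^{4d}$ balls of radius $r$.*

To show that $\tau_*$ is optimal, we must meet both demands with no loss. We first do so for a random function, which models a typical coordinate of the curve. Put $L^2=(v^2-u^2)/2$.

**Lemma 2 (Extremal Signal).** *We have $7L/4<\pi$. There is a random $C^2$ function $X:\mathbb R\to[-1,1]$ such that, for every $t$,*
$$\mathbb EX(t)^2=2\tau_*^2,\qquad \mathbb EX'(t)^2=\tau_*^2L^2,\qquad \mathbb EX''(t)^2=\tau_*^2L^4,$$
*and such that $\mathbb E[X(s)X(t)]\le0$ whenever $|s-t|\ge7/4$.*

The signal either rests at $\pm1$ or switches between these values along the extremal function of Lemma 1. The three identities require it to be switching for a fraction $p\approx0.744$ of the time. Our switching rule can supply fractions up to $3/4$, which is just enough.

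The signal is linear in a sequence of independent signs. Replacing those signs by nearly orthogonal codewords produces an exponentially long curve in the cube.

**Proposition 2 (Embedding a Solid Torus).** *Fix $d\ge1$ and $0<\tau<\tau_*$. There is $\alpha\in(0,1)$ such that the following holds for all large $D$. Let $2\le k\le\alpha D$, let $a_0,\dots,a_{Q-1}\in\{\pm1\}^k$ with $1\le Q\le2^k$, and put $N=Q2^k$. There is a smooth embedding*
$$\Gamma:(\mathbb R/4N\mathbb Z)\times B^{d-1}\to[-1,1]^D,\qquad \Gamma(t,b)=(\gamma(t),b),$$
*with these properties:*

1. *Its image has normalized reach at least $\tau$.*
2. *$\max\|\gamma'\|\le2\min\|\gamma'\|$.*
3. *For $4i2^k\le t\le4(i+1)2^k-4$, the first $k$ coordinates of $\gamma(t)$ equal $a_i$.*

Thus one topological representative can carry any list of Boolean inputs of this size. Boolean hardness then transfers to it.

**Theorem 1 (Complexity Arising from Geometry).** *Fix $d\ge1$ and $0<c<c_*$. There is $\alpha>0$ such that, for all large $D$, some $\mathcal M_D\subset[0,1]^D$ diffeomorphic to $S^1\times B^{d-1}$ has reach at least $c\sqrt D$ and a $2^{\lfloor\alpha D\rfloor}$-hard uniform distribution.*

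*If local pseudorandom generators exist (Assumption 1 in Appendix A.1), there is also a sequence of solid tori of this reach, with densities varying by a factor of at most 2, on which no polynomial-time algorithm learns $\mathcal F_D$.*

### 4.2 Overall Complexity

A disconnected manifold need not travel between its distant parts. Only the first of the two demands remains, and so the threshold moves.

**Proposition 3 (Counting Components).** *A manifold in $[-1,1]^D$ of normalized reach at least $\tau>1/\sqrt2$ has $\beta_0\le2\tau^2/(2\tau^2-1)$.*

*Conversely, fix $d$ and $\tau<1/\sqrt2$. There is $\alpha>0$ such that, for large $D$ and $k\le\alpha D$, some disjoint union of $2^k$ congruent $d$-balls in $[-1,1]^D$ has normalized reach at least $\tau$. The first $k$ coordinates are constant on each ball, and they take every value in $\{\pm1\}^k$.*

Combining the geometric and topological bounds gives the full picture.

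**Theorem 2 (Main Theorem).** *Fix $d\ge1$ and $c>0$. Consider $d$-manifolds in $[0,1]^D$ of reach at least $c\sqrt D$.*

1. *If $c<c_*$, then for all large $D$ one of them is connected and has a $2^{\Omega(D)}$-hard uniform distribution.*
2. *If $c>c_*$, there is $K=K(c)$ with the following property. Take any such manifold, any distribution on it, any $\Lambda$-Lipschitz target with $\Lambda\ge1$, and $\epsilon,\delta\in(0,1)$. The nearest-neighbor rule $F$ trained on*
$$n\ \ge\ K^d\,\beta_0\,\Big(\frac{\Lambda^2}{\epsilon\delta}\Big)^{2d+1}$$
*examples satisfies $P(R(F)\le\epsilon)\ge1-\delta$. For a known distribution and targets with values in $[0,1]$, there is also an SQ learner whose number of queries and inverse tolerance are polynomial in $\beta_0$, $\Lambda$ and $1/\epsilon$.*
3. *If $c<1/\sqrt8$, polynomial dependence on $\beta_0$ is necessary. For some $\alpha>0$, all large $D$ and all $10\le k\le\alpha D$, one of the manifolds has $\beta_0=2^k$ and a $\beta_0$-hard uniform distribution.*
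4. *If $c>1/\sqrt8$, then $\beta_0\le 8c^2/(8c^2-1)$, so part 2 needs no assumption on topology.*

*Proof Sketch.* Part 1 is Theorem 1. For part 2, we cover each component using Proposition 1. Once the sample is much larger than the cover, most test points have a nearby example. Parts 3 and 4 come from the two halves of Proposition 3. Details are in Appendix A.5.

Taking $\beta_0=1$ in parts 1 and 2 answers the question of Kiani et al. (2024). In the sample bound, topology contributes the factor $\beta_0$ and geometry contributes the factor $K^d$. No assumption on volume or density is needed.

## 5 Conclusion

At reach $c\sqrt D$, the embedding of a manifold can make learning hard up to $c=c_*$. Its topology can do so up to $c=1/\sqrt8$, and between the two thresholds the number of components governs the worst-case cost.

We have not treated the two critical values themselves, and we have not optimized $K$. For $d\ge2$ our extremal examples have boundary. If boundary is forbidden, the upper bound still holds, and hardness still occurs at reach $\Theta(\sqrt D)$ (Remark 1). The exact constant for that subclass is determined here only for $d=1$.

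## A Appendix

We first collect definitions and standard tools. We then prove the covering bound, construct the hard embedding, and deduce the theorems.

### A.1 Additional Definitions

**Polynomial-time learning.** A polynomial-time learner achieves risk $\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(D,1/\epsilon,1/\delta)$, and its output can be evaluated in such time. It receives real numbers to polynomially many bits, and must succeed for any approximations of that accuracy.

**Local pseudorandom generators.** The following is the assumption of Daniely & Vardi (2021), stated against circuits. It is used only in the second half of Theorem 1.

**Assumption 1.** *For every $s>1$ there are a constant $\ell$ and a predicate $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw a uniform $z\in\{0,1\}^n$, and $n^s$ independent uniform ordered $\ell$-tuples $S_j$ of distinct indices in $\{1,\dots,n\}$. No polynomial-size circuit family distinguishes the list $(S_j,P(z_{S_j}))_j$, with advantage above $1/3$, from the same tuples paired with independent uniform bits.*

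### A.2 Preliminary Results

Write $d_{\mathcal M}$ for the shortest-path distance in $\mathcal M$.

**Lemma 3 (Boissonnat et al., 2019, Theorem 1; Federer, 1959, Theorem 4.18).** *A closed subset $\mathcal M$ of a Euclidean space has reach at least $\tau$ if and only if*
$$d_{\mathcal M}(x,y)\le2\tau\arcsin\frac{\|x-y\|}{2\tau}\quad\text{for all }x,y\in\mathcal M\text{ with }\|x-y\|<2\tau .$$
*If $\mathcal M$ is a manifold of reach at least $\tau$, then for all $x,y\in\mathcal M$ the vector $y-x$ lies within $\|y-x\|^2/(2\tau)$ of the tangent space $T_x\mathcal M$.*

We also use two facts about the symmetric decreasing rearrangement of a nonnegative $g\in H^1(\mathbb R)\cap L^1(\mathbb R)$ (Lieb & Loss, 2001). It does not increase $\int g'^2$, by the Pólya–Szegő inequality. It does not decrease $\iint_{|s-t|\le r}g(s)g(t)$ for any $r$, by the Riesz inequality.

**Lemma 4 (Balanced Codes, after Varshamov, 1957).** *If $2^{k+1}e^{-\eta^2n_0/2}<1$, there is a binary linear code whose $2^k$ words, written as $w_j\in\{\pm1\}^{n_0}$, satisfy $|w_j\cdot w_l|\le\eta n_0$ for $j\ne l$.*

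*Proof.* Take a uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^{n_0}$. The image of a nonzero message is uniform. By Hoeffding's inequality, its sum of signs exceeds $\eta n_0$ in absolute value with probability at most $2e^{-\eta^2n_0/2}$. Take a union bound, and note that $w_j\cdot w_l$ is the sum of signs for the difference of two messages. ∎

The next lemma is the usual lower bound for parities, with room for a bounded density and a small exceptional set.

**Lemma 5 (Parities).** *Let $10\le k\le D$. Let $\nu$ and $\mu=w\nu$ be probability measures on $[0,1]^D$ with $w\le2$. Suppose that $a(x)\in\{0,1\}^k$ is uniform under $\nu$, and equals $(x_1,\dots,x_k)$ outside a set of $\nu$-measure at most $2^{-k}$. Then $\mu$ is $2^k$-hard.*

*Proof.* For $S\subseteq\{1,\dots,k\}$, put $y_S=\sum_{i\in S}x_i$ and
$$f_S(x)=\mathrm{ReLU}(y_S)+2\sum_{l=1}^{k-1}(-1)^l\,\mathrm{ReLU}(y_S-l).$$
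Then $f_S\in\mathcal F_D$, and its values on the cube lie in $[0,1]$. The functions $\chi_S=(-1)^{\sum_{i\in S}a_i(x)}$ are orthonormal in $L^2(\nu)$. We have $f_S=(1-\chi_S)/2$ outside a set of $\mu$-measure at most $2^{1-k}$.

Let $\zeta=2^{-k/3}$. For a query $g$, put $g_\pm(x)=(g(x,0)\pm g(x,1))/2$. Then
$$\big|\mathbb E_\mu g(x,f_S(x))-\mathbb E_\mu g_+-\mathbb E_\nu[wg_-\chi_S]\big|\le2^{2-k}\le\zeta/2 .$$
Bessel's inequality gives $\sum_S\mathbb E_\nu[wg_-\chi_S]^2\le\mathbb E_\nu w^2\le2$. So $\mathbb E_\mu g_+$ is a valid answer for all but $8/\zeta^2$ sets $S$. Let the oracle give this answer whenever it is valid.

Fix the random choices of an algorithm making $n$ queries. Let $F$ be its output when every answer is $\mathbb E_\mu g_+$. We may clip $F$ to $[0,1]$. Its risk for $f_S$ is at least
$$\tfrac14+\mathbb E_\nu\big[w(F-\tfrac12)\chi_S\big]-2^{1-k}.$$
Risk at most $1/8$ forces the middle term to have absolute value at least $1/16$. By Bessel's inequality, this happens for at most $128$ sets $S$.

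For a uniformly random $S$, the success probability is therefore at most $(8n/\zeta^2+128)2^{-k}$. If this is at least $2/3$, then $n\ge\zeta^22^k/16=2^{k/3}/16$. ∎

### A.3 Covering a Component

**Proof of Lemma 1.** Let $\mathcal X$ be the set of nondecreasing $C^1$ functions $x$ on $\mathbb R$ with $x(\pm\infty)=\pm1$ and $x'\in H^1(\mathbb R)$. Define
$$I_0=\int(1-x^2),\qquad I_1=\int x'^2,\qquad I_2=\int x''^2,\qquad \theta_0=\inf_{\mathcal X}\frac{I_0I_2}{I_1^2}.$$
The quotient is invariant under dilation of time. We show that $\theta_0\ge\theta$, and then deduce the lemma.

*Step 1: a minimizer exists.* Put $g=x'$, so that $g\ge0$ and $\int g=2$. Since $1-x(r)^2=\int_{-\infty}^rg\int_r^\infty g$,
$$I_0=\frac12\iint|s-t|\,g(s)g(t)=\frac12\int_0^\infty\Big(4-\iint_{|s-t|\le r}g(s)g(t)\Big)dr .$$
Rearranging $g$ thus preserves $I_1$ and increases neither $I_0$ nor $I_2$. So we may take a minimizing sequence in which $g$ is even and nonincreasing on $[0,\infty)$. After dilation, $I_1=I_2$.

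From $\|g\|_\infty^2\le\sqrt{I_1I_2}=I_1\le2\|g\|_\infty$ we get $I_1=I_2\le4$. Hence $I_0$ is bounded along the sequence. Evenness gives $\int|s|g(s)\,ds\le I_0$, so the sequence is tight.

A subsequence therefore converges weakly in $H^1$, locally uniformly, and in $L^1$ and $L^2$. The limit has mass 2. Moreover, $I_1$ converges, while $I_0$ and $I_2$ are lower semicontinuous. This gives an odd minimizer $x$, and in particular $\theta_0>0$. Dilate it so that
$$I_1=I_2,\qquad I_0=\theta_0I_1. \tag{A.1}$$

*Step 2: its equation.* On $\mathcal X$ we have
$$I_0+\theta_0(I_2-2I_1)\ge\theta_0(I_1-I_2)^2/I_2\ge0,$$
and the left side vanishes at $x$. The set $\{x'>0\}$ is an interval $(-\ell,\ell)$. Small smooth perturbations with compact support in it remain in $\mathcal X$. Hence
$$\theta_0(x''''+2x'')=x\quad\text{on }(-\ell,\ell). \tag{A.2}$$
Since $x$ is odd, it equals $a\sin\omega t+b\sinh\kappa t$ there, where $\omega,\kappa>0$, $\omega^2-\kappa^2=2$ and $\omega^2\kappa^2=1/\theta_0$. No such function is bounded and strictly increasing on all of $\mathbb R$. So $\ell<\infty$, $x(\ell)=1$ and $x'(\ell)=0$. Higher derivatives at $\ell$ are taken from the left.

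By (A.2), the quantity $\theta_0(2x'x'''-x''^2+2x'^2)+1-x^2$ is constant on $(-\ell,\ell)$. Its integral is $\theta_0(2I_1-3I_2)+I_0$, which vanishes by (A.1). Evaluating it at $\ell$ gives $x''(\ell)=0$.

Next, multiply (A.2) by $x$ and integrate. This gives $\theta_0(2x'''(\ell)+I_2-2I_1)=2\ell-I_0$. By (A.1), $\theta_0x'''(\ell)=\ell$.

*Step 3: the constant.* Put $U=\kappa\ell$ and $V=\omega\ell$. The conditions $x(\ell)=1$ and $x''(\ell)=0$ give
$$a\sin V=\frac{\kappa^2}{\omega^2+\kappa^2},\qquad b\sinh U=\frac{\omega^2}{\omega^2+\kappa^2}.$$
Then $x'(\ell)=0$ gives $\kappa\cot V=-\omega\coth U$ and $x'''(\ell)=\kappa\omega^2\coth U$. The identity $\theta_0x'''(\ell)=\ell$ becomes $\coth U=U$, and hence $\cot V=-V$. Thus $U=u$ and $V\ge v>u$. It follows that
$$\theta_0=\frac{(\omega^2-\kappa^2)^2}{4\omega^2\kappa^2}=\frac14\Big(\frac Vu-\frac uV\Big)^2\ge\theta .$$
Consequently $I_0+\theta(I_2-2I_1)\ge0$ on $\mathcal X$.

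*Step 4: general functions.* Let $x$ be as in the lemma. The integrand is nonnegative where $x'=0$, so it suffices to treat each component of $\{x'\ne0\}$. On such an interval $x$ is monotone, and $x'$ vanishes at both ends.

Write $x=x_0+\rho y$ there, with constants $x_0,\rho$ and with $y$ increasing from $-1$ to $1$. Since $|x_0|+|\rho|\le1$, we have $(1-x)(1+x)\ge\rho^2(1-y^2)$. Extended by constants, $y$ belongs to $\mathcal X$. The integral over the interval is therefore at least $\rho^2(I_0+\theta(I_2-2I_1))$, evaluated at $y$, and this is nonnegative. ∎

**Proof of Proposition 1.**

*Shortest paths.* By Lemma 3, connectedness and compactness, any two points are joined by a shortest path $\gamma$. Parametrize it by arc length. Lemma 3 gives
$$\|\gamma(s)-\gamma(t)\|\ge2\tau\sin\frac{\min(|s-t|,\pi\tau)}{2\tau}. \tag{A.3}$$
We recall why this bounds the curvature. For small $r$, the parallelogram law yields
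$$\|\gamma(t+r)+\gamma(t-r)-2\gamma(t)\|^2\le4r^2-4\tau^2\sin^2(r/\tau)=O(r^4).$$
So $\gamma'$ is Lipschitz. At a point where $\gamma''(t)$ exists,
$$\|\gamma(t+r)-\gamma(t-r)\|^2=4r^2-\frac12\iint_{[t-r,t+r]^2}\|\gamma'(s)-\gamma'(s')\|^2=4r^2-\frac43\|\gamma''(t)\|^2r^4+o(r^4).$$
Comparison with (A.3) gives $\|\gamma''\|\le1/\tau$ almost everywhere.

*Diameter.* Put $y(t)=\gamma(\tau t)$, defined on $[0,T]$. Then $\|y'\|=\tau$ and $\|y''\|\le\tau$. Also $\|y(s)-y(t)\|\ge2\tau$ for $|s-t|\ge\pi$. Since $\Delta<3$, we may assume that $T'=T-2>0$. We have
$$\int_1^{T-1}\|y\|^2\ge\frac1{2T'}\iint_{[1,T-1]^2}\|y(s)-y(t)\|^2\ge2\tau^2(T'-2\pi).$$

Let $\varrho(t)=t$ on $[1,T-1]$. For $t\in[0,1]$, let $\varrho(t)=2t^2-t^3$ and $\varrho(T-t)=T-\varrho(t)$. The curve $z=y\circ\varrho$ has a Lipschitz derivative that vanishes at $0$ and $T$. On the two end intervals, $\|z''\|\le(16/9+4)\tau<6\tau$.

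Apply Lemma 1 to each coordinate of $z$ and average. Using $\theta<1$, we obtain
$$0\le(1-\theta\tau^2)T'-2\tau^2(T'-2\pi)+2(1+36\tau^2).$$
Dividing by $\tau^2$ gives $\Delta T'\le4\pi+72+2\tau^{-2}<91$. Hence $T\le100/\Delta$, which proves the diameter bound.

*Covering.* Let $x\in\mathcal M$ and $\rho\le\tau/4$. By Lemma 3, the points of $\mathcal M$ within $\rho$ of $x$ lie within $\rho/8$ of $x+T_x\mathcal M$. If some of them are pairwise more than $\rho/2$ apart, their projections are pairwise more than $\rho/4$ apart. A volume comparison in $T_x\mathcal M$ shows that there are at most $9^d$ of them. So the part of $\mathcal M$ within $\rho$ of $x$ is covered by $9^d$ balls of radius $\rho/2$ centered on $\mathcal M$.

Fix a base point, and let $\mathcal M_j$ be the intrinsic ball of radius $j\tau/8$ around it. We claim that $9^{d(j-1)}$ balls of radius $\tau/8$ centered on $\mathcal M$ cover $\mathcal M_j$. This is clear for $j=1$. Doubling the radii of a cover of $\mathcal M_j$ gives a cover of $\mathcal M_{j+1}$, and the previous paragraph completes the induction.

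Taking $j=\lceil800/\Delta\rceil$ covers $\mathcal M$ by at most $9^{800d/\Delta}$ balls. Now halve the radius $\lceil\log_2(\tau/8r)\rceil$ more times. This multiplies the count by at most $(\tau/r)^{4d}$. ∎

### A.4 Embedding Topological Representatives

**Proof of Lemma 2.**

*Constants.* Put $m=u^{-2}+v^{-2}$ and $p=\tau_*^2m^2L^2$. The functions $t\tanh t$ on $(0,\infty)$ and $t\tan t$ on $(\pi/2,\pi)$ are increasing. Evaluating them at the endpoints below shows that
$$1.199<u<1.2,\qquad 2.798<v<2.799 .$$
Consequently,
$$0.822<m<0.8234,\quad 3.194<L^2<3.199,\quad 0.905<\theta<0.909,\quad 0.74<p<0.747. \tag{A.4}$$
In particular, $7L/4<3.131<\pi$.

*The switching profile.* Let
$$G_1(s)=\frac{\cosh us}{\cosh u},\qquad G_2(s)=\frac{\cos vs}{\cos v},\qquad G=G_1-G_2 .$$
The equations for $u$ and $v$ give $G_i(1)=G_i'(1)=1$, and also
$$\int_0^1G=m,\qquad\int_0^1G_1^2=\int_0^1G_2^2=\frac12,\qquad\int_0^1G_1G_2=0 .$$
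On $[0,\pi/2v]$ we have $G_2\le0$, so $G>0$. On $[\pi/2v,1]$ we have $G''=u^2G_1+v^2G_2>0$, and $G(1)=G'(1)=0$. Hence $G>0$ on $[0,1)$.

Define $h(s)=m^{-1}\int_0^sG$ on $[-1,1]$, and $h(s)=\operatorname{sign}s$ elsewhere. Then $h$ is odd, nondecreasing and $C^2$, and $h''$ is Lipschitz. Moreover,
$$\int_0^1h'^2=\frac1{m^2},\qquad\int_0^1h''^2=\frac{L^2}{m^2},\qquad\int_0^1(1-h^2)=\frac{\theta}{m^2L^2}<0.44. \tag{A.5}$$
The first identity is $\int_0^1G^2=1$. The second follows from $\int_0^1G'^2=-\int_0^1GG''=L^2$. For the third, put $W=G_1/u^2+G_2/v^2$. Then $W'=mh$ and $W(1)=m$, so
$$m^2\int_0^1h^2=m^2-\int_0^1WG=m^2-\frac{L^2}{u^2v^2}.$$
Now use $\theta=L^4/(u^2v^2)$.

*The signal.* Put $\varphi(t)=\frac12(h(t+1)-h(t-1))$. This function is even, nonnegative, nonincreasing on $[0,\infty)$, and supported in $[-2,2]$. It satisfies $\sum_j\varphi(t-2j)=1$. For $\sigma=\pm1$, let
$$\psi_\sigma(t)=\varphi(t)+\sigma\varphi(t-2).$$
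Take the following independent random variables:

- uniform signs $\xi_j$, for $j\in\mathbb Z$;
- a uniform shift $Z\in[0,4)$;
- a sign $\sigma$ that equals $-1$ with probability $\lambda=2p-\frac12$.

By (A.4), $0<\lambda<1$. Define
$$X(t)=\sum_{j\in\mathbb Z}\xi_j\,\psi_\sigma(t-Z-4j).$$
At the nodes $Z+2\mathbb Z$, the signal takes the values $\dots,\xi_0,\sigma\xi_0,\xi_1,\sigma\xi_1,\dots$. Between consecutive nodes it is constant if the two values agree. Otherwise it is a translate of $\pm h$.

A fixed time lies in a switching interval with probability $\lambda/2+1/4=p$, and its position in that interval is uniform. By (A.5),
$$\mathbb EX^2=1-\theta\tau_*^2=2\tau_*^2,\qquad\mathbb EX'^2=\tau_*^2L^2,\qquad\mathbb EX''^2=\tau_*^2L^4 .$$

*The covariance.* Let $\Phi(t)=\int\varphi(r)\varphi(r+t)\,dr$. Since $\mathbb E\sigma=2-4p$,
$$\mathbb E[X(s)X(s+t)]=\tfrac12\Big[\Phi(t)-(2p-1)\big(\Phi(t-2)+\Phi(t+2)\big)\Big].$$
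We have $\Phi\ge0$ and $2p-1>0.48$. So it suffices to prove
$$\Phi(t)\le0.48\,\Phi(t-2)\qquad\text{for }t\ge7/4. \tag{A.6}$$

The function $\Phi$ is even and nonincreasing on $[0,\infty)$, because $\varphi$ is a mixture of indicators of centered intervals. It is 1-Lipschitz, because $0\le\varphi\le1$ and the positive and negative parts of $\varphi'$ each have integral 1. It vanishes on $[4,\infty)$, and $\sum_j\Phi(t-2j)=\int\varphi=2$.

On $[0,1]$ put $e=(1-h)/2$, which is decreasing and lies in $[0,\frac12]$. By (A.5),
$$\int_0^1e\ \le\ 2\int_0^1e(1-e)=\Phi(2)=\frac12\int_0^1(1-h^2)<0.22 .$$
Chebyshev's inequality for oppositely monotone functions gives
$$\Phi(3)=\int_0^1e(s)e(1-s)\,ds\le\Big(\int_0^1e\Big)^2\le\Phi(2)^2 .$$
Hence $\Phi(0)=2-2\Phi(2)>1.56$ and $\Phi(1)=1-\Phi(3)>0.95$. We obtain the following bounds.

| Range of $t$ | Upper bound on $\Phi(t)$ | Lower bound on $\Phi(t-2)$ |
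|---|---|---|
| $[7/4,2]$ | $0.22+0.25$ | $1.56-0.25$ |
| $[2,3]$ | $0.22$ | $0.95$ |
| $[3,4]$ | $0.22\,\Phi(2)$ | $\Phi(2)$ |
| $[4,\infty)$ | $0$ | $0$ |

Each row implies (A.6) on its range. ∎

**Proof of Proposition 2.** By increasing $\tau$, we may assume that $\frac74L\tau_*<\pi\tau$. Let $q$ be a large integer, depending only on $\tau$. Put $\eta=1/q$ and $\alpha=\eta^4/20$. All constants in $O(\cdot)$ below are absolute, once $D$ is large in terms of $q$ and $d$.

*Smoothing.* Take a standard even smooth cutoff $0\le\chi\le1$ that equals 1 on $[-1+2\eta,1-2\eta]$ and 0 outside $[-1+\eta,1-\eta]$, with $\chi^{(i)}=O(\eta^{-i})$ for $i\le2$. Put $\tilde h=\chi h+(1-\chi)\operatorname{sign}$. This function is smooth and has values in $[-1,1]$. Since $h'(\pm1)=h''(\pm1)=0$ and $h''$ is Lipschitz, $\|\tilde h-h\|_{C^2}=O(\eta)$.

Define $\tilde\varphi$ and $\tilde\psi_\sigma$ from $\tilde h$ as before. The translates $\tilde\varphi(t-2j)$ still form a nonnegative partition of unity.

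*Construction.* Let $n_0=\lfloor(D-k-d+1)/q^2\rfloor$, so that $n_0\ge\eta^2D/2$. Apply Lemma 4 with $2k$ in place of $k$. Since $N\le2^{2k}$, we obtain words $w_0,\dots,w_{N-1}\in\{\pm1\}^{n_0}$ with $|w_j\cdot w_l|\le\eta n_0$ for $j\neq l$. Put $z_j=a_{\lfloor j/2^k\rfloor}$ for $0\le j<N$. Extend both sequences with period $N$.

The first $k$ coordinates of $\gamma(t)$ are
$$\sum_{j\in\mathbb Z}\tilde\psi_{+1}(t-4j)\,z_j .$$
They are followed by $q^2$ blocks of length $n_0$, indexed by $0\le r,r'<q$. Let $\sigma_{r'}=-1$ for $r'<\lambda q$, and $\sigma_{r'}=1$ otherwise. Block $(r,r')$ is
$$\sum_{j\in\mathbb Z}\tilde\psi_{\sigma_{r'}}\big(t-4r/q-4j\big)\,w_j .$$
Fewer than $q^2$ of the $D-d+1$ coordinates of $\gamma$ remain, and we set them to zero.

By the partition of unity, all coordinates lie in $[-1,1]$. For $t\in[4j,4j+4]$, the first $k$ coordinates are a convex combination of $z_j$ and $z_{j+1}$. This proves property 3.

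*Comparison with the signal.* We claim that, for $i\in\{0,1,2\}$ and $|s-t|\le2N$,
$$\langle\gamma^{(i)}(s),\gamma^{(i)}(t)\rangle=\mathbb E\big[X^{(i)}(s)X^{(i)}(t)\big]+O(\eta). \tag{A.7}$$
The coordinates outside the blocks form an $O(\eta)$ fraction of all coordinates, and they are bounded in $C^2$. They contribute $O(\eta)$.

Within a block, expand the dot product as a double sum over $j,l$, and divide by $n_0$. Since $\tilde\psi_\sigma$ is supported in $[-2,4]$, at most four terms are nonzero. A nonzero term with $j\ne l$ and $j\equiv l\pmod N$ would require $|s-t|\ge4N-6>2N$, which is excluded. So the terms with $j\ne l$ contribute $O(\eta)$. Up to a further $O(\eta)$, the terms with $j=l$ sum to
$$\sum_j\psi_\sigma^{(i)}(s-Z-4j)\,\psi_\sigma^{(i)}(t-Z-4j),\qquad Z=4r/q,\quad\sigma=\sigma_{r'} .$$
This is the conditional expectation of $X^{(i)}(s)X^{(i)}(t)$ given $Z$ and $\sigma$. It is bounded and Lipschitz in $Z$, with absolute constants. Its average over the blocks is therefore within $O(1/q)$ of its expectation. This proves (A.7).

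*Reach.* By (A.7) and Lemma 2,
$$\|\gamma'\|^2=\tau_*^2L^2+O(\eta),\qquad\|\gamma''\|^2=\tau_*^2L^4+O(\eta),$$
and
$$\|\gamma(s)-\gamma(t)\|^2\ge4\tau_*^2-O(\eta)\qquad\text{for }7/4\le|s-t|\le2N .$$
For large $q$ these give property 2, along with three further facts:

- The curvature is at most $\|\gamma''\|/\|\gamma'\|^2\le1/\tau$.
- Parameters at circular distance at least $7/4$ have images at least $2\tau$ apart.
- Parameters at smaller circular distance bound an arc of length $\ell<\pi\tau$.

On such an arc, the unit tangent at arc distance $r$ from the midpoint makes an angle of at most $r/\tau$ with the tangent at the midpoint. Projecting onto the latter shows that the chord has length at least
$$\int_{-\ell/2}^{\ell/2}\cos(r/\tau)\,dr=2\tau\sin\frac{\ell}{2\tau}.$$
Thus $\gamma$ is an embedding, and its image has reach at least $\tau$ by Lemma 3.

Finally, nearest points in a product are found separately in each factor. Taking the product with the convex set $B^{d-1}$ therefore preserves the reach. This proves property 1. ∎

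**Proof of Proposition 3.** Choose one point $y_i$ in each component. By Lemma 3, these points are pairwise at least $2\tau$ apart. Plotkin's averaging argument gives
$$4\tau^2\beta_0(\beta_0-1)\le\sum_{i,j}\|y_i-y_j\|^2\le2\beta_0\sum_i\|y_i\|^2\le2\beta_0^2 .$$
This is the first claim.

For the second, choose $\eta\in(0,\frac12)$ with $(1-\eta)^2\ge2\tau^2$. Put $\alpha=\eta^2/10$ and $n_0=D-k-d$, so that $n_0\ge(1-\eta)D$ for large $D$. Lemma 4 gives words $w_a$ indexed by $a\in\{\pm1\}^k$. Let
$$\mathcal M=\bigcup_a\ \{a\}\times\{w_a\}\times B^d .$$
The squared distance between two pieces is at least $2(1-\eta)n_0/D\ge4\tau^2$. Each piece is convex, so Lemma 3 gives reach at least $\tau$. ∎

### A.5 Overall Complexity

**Proof of Theorem 1.** Apply Proposition 2 with $\tau=2c$ and $k=\lfloor\alpha D\rfloor$, and return to the cube $[0,1]^D$. Let $\nu$ be the image under $\Gamma$ of the uniform distribution on its domain. By property 2, $\nu$ has a density on the manifold that varies by a factor of at most 2. The uniform distribution on the manifold is $w\nu$, with $w\le2$.

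Assign the index $i$ to the points with $4i2^k\le t<4(i+1)2^k$. Under $\nu$ the index is uniform. By property 3, the first $k$ coordinates equal $a_i$, except with probability at most $2^{-k}$.

*Statistical queries.* Let the list $(a_i)$ consist of all $2^k$ Boolean strings. Lemma 5 shows that the uniform distribution is $2^k$-hard.

*Polynomial-time algorithms.* We adapt the reduction of Daniely & Vardi (2021). Put $n=\lfloor\sqrt k\rfloor$. Let the list consist of the matrices of all $n!\le2^k$ permutations of $\{1,\dots,n\}$, in lexicographic order of the permutations, padded with zeros. Write $x_{r,i}$ for the coordinate holding entry $(r,i)$. Every large $n$ arises from some $D=O(n^2)$.

Suppose that a polynomial-time learner for $\nu$ exists, and run it with $\epsilon=\delta=1/100$. Choose an integer $s>1$ such that $n^s$ exceeds its number of examples. Let $\ell$ and $P$ be given by Assumption 1. For $z\in\{0,1\}^n$, define
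$$f_z(x)=\sum_{y\in P^{-1}(1)}\mathrm{ReLU}\Big(\sum_{r=1}^{\ell}\ \sum_{i:\,z_i=y_r}x_{r,i}-\ell+1\Big).$$
For large $D$, this network is in $\mathcal F_D$. On the matrix of a permutation $\pi$, it equals $P(z_{\pi(1)},\dots,z_{\pi(\ell)})$.

We now build a distinguisher. For each challenge tuple, extend it to a uniformly random permutation and compute that permutation's index $i$. Draw $t$ uniformly from the interval of index $i$, and $b$ uniformly from $B^{d-1}$. Label the point $\Gamma(t,b)$ with the challenge bit. The resulting points are independent with law $\nu$.

These points can be computed to any polynomial number of bits in polynomial time, with the generator matrix of the code as advice. Indeed, each block involves at most two codewords and a few values of the fixed function $\tilde h$.

Train the learner without the last example. Accept if its prediction on the last point, rounded to $\{0,1\}$, equals the last bit. For independent bits, the acceptance probability is $1/2$. For pseudorandom bits, all labels agree with $f_z$ except with probability $n^s2^{-k}=o(1)$. By Markov's inequality, the acceptance probability is then at least $1-\delta-4\epsilon-o(1)=0.95-o(1)$. The advantage exceeds $1/3$, contradicting Assumption 1. ∎

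**Proof of Theorem 2.** Part 1 follows from Theorem 1. Part 3 follows from Proposition 3 and Lemma 5, with $w=1$. Part 4 is the first claim of Proposition 3 with $\tau=2c$.

For part 2 we use the standard analysis of nearest neighbors (Shalev-Shwartz & Ben-David, 2014, Chapter 19). Put $\tau=\min(2c,1)>\tau_*$ and $r=\sqrt{\epsilon\delta}/(16\Lambda)$, so that $r\le\tau/8$.

By Lemma 3, each component has normalized reach at least $\tau$. Proposition 1 therefore partitions $\mathcal M$ into
$$J\le\beta_0\,9^{800d/\Delta}\,r^{-4d}$$
measurable cells of diameter at most $2r$. Let their masses be $p_1,\dots,p_J$.

A test point falls in a cell containing no example with probability $\sum_ip_i(1-p_i)^n\le J/n$. In that case the prediction error is at most $2\Lambda$, since the cube has normalized diameter 2. Otherwise the error is at most $2\Lambda r$. For $n\ge J/r^2$, we get
$$\mathbb E\,R(F)\le4\Lambda^2(r^2+J/n)\le8\Lambda^2r^2\le\epsilon\delta .$$
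Markov's inequality gives the claim, with $K=256^3\cdot9^{800/\Delta}$.

For the SQ learner, use the same cells with $\delta=1/2$. For each cell of positive mass, query the expectation of the label times the indicator of the cell, with tolerance $\zeta=\epsilon/(2J)$. Divide the answer by $p_i$ and clip it to $[0,1]$. This estimates the mean of $f$ on the cell to within $\min(1,\zeta/p_i)$. Predicting these estimates gives risk at most $4\Lambda^2r^2+J\zeta\le\epsilon$. ∎

**Remark 1 (Closed Manifolds).** Let $d\ge2$ and $r=\lfloor D/(2+\theta+d)\rfloor$. Place the closed curve of Theorem 1 in $\lfloor(2+\theta)r\rfloor$ coordinates of $[-1,1]^D$. Its Euclidean reach can be any fixed fraction less than 1 of $\sqrt r$.

In $dr$ further coordinates, place the unit sphere $S^{d-1}$ with each coordinate repeated $r$ times. This is a round sphere of radius $\sqrt r$. Set the remaining coordinates to zero.

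The reach of the product is the smaller of the two reaches, and Lemma 5 applies as before. Hence the closed manifold $S^1\times S^{d-1}$ has $2^{\Omega(D)}$-hard embeddings in $[0,1]^D$ of reach at least $c\sqrt D$, for every $c<1/(2\sqrt{2+\theta+d})$.
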